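# On the Need for Randomization in Prior-Independent Auction Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one item to $n$ buyers whose values are drawn from an unknown distribution on $[0,1]$. She chooses a dominant-strategy mechanism to minimize her worst-case regret against the highest value. For i.i.d. values, Anunrojwong, Balseiro and Besbes showed that a second-price auction with a random reserve is optimal, and that every fixed common reserve does markedly worse. We ask whether the seller needs to randomize at all.

For all sufficiently large $n$, she does not. A deterministic, non-anonymous mechanism attains the randomized minimax regret *exactly*, against i.i.d. distributions and their mixtures. The threshold on $n$ given by our proof is enormous, and the statement is false for $n\le2$. In contrast, for every $n$, deterministic auctions that sell only to a highest bidder miss the optimum, although the gap vanishes faster than any power of $1/n$. We also show that fixed personalized reserves come within $1/n$ of the optimum for i.i.d. values. Finally, the deterministic minimax regret is $(n/(n+1))^n$ for exchangeable distributions and $1/2$ for arbitrary ones, two classes that are equivalent when the seller can randomize.

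**Keywords:** prior-independent, minimax regret, deterministic mechanisms, derandomization, personalized reserves.

## 1 Introduction

A seller who knows the distribution of i.i.d. values can sell an item optimally without tossing a coin. A seller who does not know it plays a zero-sum game against Nature, and optimal play in such games is usually random. Anunrojwong, Balseiro and Besbes (2022), henceforth ABB, solved this game for the regret objective. Their optimal mechanism is a second-price auction with a random reserve, and its regret tends to $0.2815$ as the market grows. The regret of the best fixed reserve tends to $1/e\approx0.3679$. They conclude that randomizing the reserve is essential.

A fixed common reserve, however, is only one deterministic mechanism. A buyer's price may also depend on his label and on the other bids, and those bids are random. Can they replace the seller's coins?

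There is an evident obstacle. Nature picks the distribution of the bids after seeing the mechanism, so it controls the source of randomness. It can even make that source finitely supported while staying arbitrarily close to the worst-case distribution. One would therefore expect every deterministic mechanism to lose a little. We show that this is true of auctions in which only a highest bidder can win, and false in general.

### 1.1 Summary of Main Contributions

Write $\mathcal R_n^*$ for the randomized minimax regret with i.i.d. values. Table 1 collects the results.

| Distributions | Randomized (ABB) | Deterministic (this paper) |
|---|---|---|
| i.i.d., or mixtures of i.i.d. | $\mathcal R_n^*$ | exactly $\mathcal R_n^*$ for large $n$; larger for $n\le2$ |
| exchangeable and affiliated | $\mathcal R_n^*$ | at most $\mathcal R_n^*+1/n$ |
| exchangeable | $1/e$ | $(n/(n+1))^n$ |
| all | $1/e$ | $1/2$ |

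*Table 1: Minimax regret with and without randomization.*

**The case of i.i.d. valuations.** Theorem 1 gives a deterministic mechanism that is exactly minimax optimal once $n$ exceeds an absolute constant. It is a second-price auction with reserves computed from the losing bids, except that an unsold item is occasionally offered to a lower bidder. Theorem 2 shows that some exception of this kind is unavoidable, for every $n$. In a large market, exact optimality thus requires either randomization or sales to a lower bidder, and either one suffices.

**The case of dependent valuations.** Theorem 1 extends to mixtures of i.i.d. distributions. Fixed personalized reserves are optimal among deterministic mechanisms for exchangeable values. They are within $1/n$ of the randomized optimum when values are also affiliated. In particular, the limiting gap between $0.3679$ and $0.2815$ is the cost of using one fixed reserve for everybody, and not a cost of determinism.

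### 1.2 Related Work

We use the model and the saddle point of ABB, which generalize the one-buyer solution of Bergemann and Schlag (2008). Anunrojwong, Balseiro and Besbes (2023) add a lower bound on values, and Anunrojwong (2027) treats several units. Their optimal mechanisms are randomized, and their deterministic comparison is a common reserve, as it is in Suzdaltsev (2020). Their pooling auctions also serve lower bidders, in order to exploit a positive lower bound on values. Here the lower bound is zero, and such sales substitute for coins.

The idea of replacing coins by labels and other bids comes from Aggarwal et al. (2011); see also Ben-Zwi, Newman and Wolfovitz (2015). Their derandomizations work bid profile by bid profile and lose some revenue. Chen, He, Li and Sun (2019) purify Bayesian mechanisms without loss, but for a known, independent, atomless prior. We need one dominant-strategy mechanism that loses nothing in the worst case over all priors, including atomic ones. We know of no earlier result of this kind for minimax regret auctions.

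Borodin, Karavasilis and Zhang (2025) extract random bits from the input of online algorithms. Our extractor is the linear-code construction of resilient functions from Chor et al. (1985). Our personalized reserves are "lazy" in the terminology of Paes Leme, Pál and Vassilvitskii (2016).

## 2 Problem Formulation

**Seller's problem.** Buyers $1,\dots,n$ have values $\mathbf v\in[0,1]^n$. A mechanism is a measurable direct mechanism that is dominant-strategy incentive compatible (DSIC), is ex post individually rational, and sells at most one item. Its regret is
$$R(m,\mathbf F)=\mathbb E_{\mathbf F}\big[\max_i v_i-\text{total payment}\big].$$
A mechanism is *deterministic* if all allocations lie in $\{0,1\}$. It is *standard* if only a highest bidder can win. Let $\mathcal D_n(\mathcal F)$ be the infimum of $\sup_{\mathbf F\in\mathcal F}R(m,\mathbf F)$ over deterministic mechanisms. Let $\mathcal D_n^{\rm std}(\mathcal F)$ be the infimum over deterministic standard mechanisms.

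In a deterministic mechanism, the bids with which buyer $i$ wins against $\mathbf v_{-i}$ form an upward-closed set. Let $T_i(\mathbf v_{-i})$ be its infimum, or $1$ if it is empty. The buyer pays at most $T_i$ if he wins and at most $0$ otherwise. Conversely, any feasible family of such sets defines a mechanism, with the winner paying $T_i$.

**Admissible distributions.** We consider the classes $\mathcal F_{\rm iid}$, $\mathcal F_{\rm mix}$, $\mathcal F_{\rm aff}$, $\mathcal F_{\rm exc}$ and $\mathcal F_{\rm all}$ of Table 1. We identify an i.i.d. distribution with its marginal CDF $F$.

**The randomized solution.** Let ${\rm SPA}(\Psi)$ be the second-price auction whose reserve has CDF $\Psi$. We use the following results of ABB.

* **(A1)** There is $r=r_n\in(0,1/n)$, with $nr_n\to0.4348\ldots$, such that, with $G(v)=(1-r/v)_+$, the formula
$$\Phi(v)G(v)^{n-1}=\int_r^v G(u)^{n-1}\frac{du}{u}$$
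defines a continuous, strictly increasing CDF $\Phi$ on $[r,1]$.
* **(A2)** Let $F^*$ equal $G$ on $[0,1)$, with an atom of size $r$ at $1$. Then $({\rm SPA}(\Phi),F^*)$ is a saddle point for each of $\mathcal F_{\rm iid}$, $\mathcal F_{\rm mix}$ and $\mathcal F_{\rm aff}$. Every reserve in $[r,1]$ earns $1-(1-r)^n$ under $F^*$, so
$$\mathcal R_n^*=\int_0^1(1-G^n)\,dv-\big(1-(1-r)^n\big).$$
* **(A3)** If $\Psi$ has a density and is supported in $[r,1]$, then
$$R({\rm SPA}(\Psi),F)=\int_0^1\Big[(1-\Psi-v\Psi')(1-F^n)+n\Psi F^{n-1}(1-F)\Big]dv .$$
* **(A4)** On the three classes in (A2), the two highest values satisfy $\mathbb E[v^{(1)}-v^{(2)}]\le(1-1/n)^{n-1}$ for $n\ge2$.

**Personalized reserves.** Put $W_i=\max_{j\ne i}v_j$. Suppose that $\rho_i$ depends only on $\mathbf v_{-i}$ and that always $\rho_1\le\dots\le\rho_n$. The *auction with reserves $(\rho_i)$* selects the highest bidder, breaking ties toward the lowest label. It sells to him at $\max(\rho_i,W_i)$ if $v_i\ge\rho_i$. This mechanism is deterministic and standard. The selected buyer has the lowest reserve among those tied, so no other tie-breaking rule earns more at any profile.

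## 3 Analysis of Deterministic Minimax Regret for i.i.d. Valuations

**Theorem 1 (Randomization is unnecessary in large markets).** *There is $n_0$ such that, for every $n\ge n_0$, some deterministic mechanism $m^*$ satisfies*
$$\sup_{F\in\mathcal F_{\rm iid}}R(m^*,F)=\mathcal R_n^*.$$

**Theorem 2 (Standard auctions and small markets need it).**

1. *For every $n\ge1$, $\mathcal D_n^{\rm std}(\mathcal F_{\rm iid})>\mathcal R_n^*$. The difference is $O(n^{-k})$ for every fixed $k$.*
2. *For $n\le2$, $\mathcal D_n(\mathcal F_{\rm iid})>\mathcal R_n^*$.*

**Remark.** The mechanism $m^*$ reads all the digits of the bids, and our $n_0$ is far beyond any real market. Theorem 1 settles what is possible in principle. Section 4 gives simple mechanisms for moderate $n$.

### 3.1 Key Ideas for the Proof of Theorem 1

Nature can spoil coins extracted from the bids only by moving away from $F^*$. Against the randomized auction, such a move lowers the regret by an explicit amount $\Gamma(F)$. It is therefore enough to make the damage from imperfect coins less than $\Gamma(F)$, for every $F$. Three devices do this.

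First, we split the reserve distribution into $n$ equally likely blocks and give block $i$ to buyer $i$. This divides the damage by $n$. Second, we choose the reserve within the block by an extractor that fails with probability about $\Gamma^{0.99}$. When $\Gamma$ is too small for the factor $1/n$ to cover the difference, $F$ is so close to $F^*$ that all reserves earn nearly the same. A failure then costs little.

That last claim is false for reserves very near $r$ or $1$, where Nature can distort $F^*$ cheaply. The third device removes these reserves from the auction. They are restored as posted prices to one buyer, on an event where the extractor is especially reliable. This is where a lower bidder can win.

### 3.2 Regret of a Second-Price Auction with a Trimmed Reserve

Fix an integer $A\ge8$; the choice $A=8$ suffices for Theorem 1. Set
$$\varepsilon=n^{-A},\qquad \theta=\frac1{125A},\qquad K=\frac2\theta,$$
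and fix a prime $q\ge2K/\theta$. In Sections 3.2–3.4 and the Appendix, $\lesssim$ and $O(\cdot)$ hide constants that depend only on $A$ and $q$. We take $n$ large in terms of these, so in particular $0.4\le nr\le0.5$.

The *depth* of a value $v>r$ is $t(v)=-n\log G(v)$. Define cutoffs $c_1<c_2<c_3$ by
$$G(c_1)^n=\varepsilon,\qquad c_2=1-n^{-2},\qquad c_3=1-\varepsilon .$$
Let $\mu$ be the signed measure with density $\omega(v)G(v)^{n-1}/v$, where
$$\omega(v)=\begin{cases}1&0<v<c_1,\\ 0&c_1<v<c_2,\\ -\kappa&c_2<v<c_3,\\ 1-\dfrac{(n-1)r}{v-r}&c_3<v<1.\end{cases}$$
Here $\kappa>0$ is chosen so that $\mu$ has total mass zero. Each of the two positive pieces of $\mu$ has mass at most $2\varepsilon$. Hence $\mu$ has total variation at most $8\varepsilon$, and $\kappa\lesssim\varepsilon n^2$. The *trimmed reserve distribution* is
$$\Psi(v)=\Phi(v)-\frac{\mu([0,v])}{G(v)^{n-1}}\quad(v>r),\qquad \Psi(v)=0\quad(v\le r).$$

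To measure the distance from $F$ to $F^*$, we use the polynomials
$$\begin{aligned}
B_0(z,x)&=z^n-x^n-nx^{n-1}(z-x)=(z-x)^2\sum_{j=0}^{n-2}(n-1-j)z^jx^{n-2-j},\\
B_1(z,x)&=(n-1)z^n-nxz^{n-1}+x^n=(z-x)^2\sum_{j=0}^{n-2}(j+1)z^jx^{n-2-j}.
\end{aligned}\tag{1}$$
Put $\delta=F-G$ and
$$\Gamma(F)=\int_0^{c_1}B_0(F,G)\,dv+\int_{c_1}^1\frac\Psi G B_1(F,G)\,dv,\qquad \Lambda(F)=n\int v\,\delta(v)\,d\mu(v).$$

**Lemma 1 (Trimming).** *$\Psi$ is an absolutely continuous CDF that increases strictly from $0$ to $1$ on $[c_1,c_3]$, and $1/3\le\Psi'\le2$ a.e. on $(0.9,c_3)$. For every $F$,*
$$R({\rm SPA}(\Psi),F)+\Lambda(F)\le\mathcal R_n^*-\big(1-O(1/n)\big)\Gamma(F).$$
*Moreover, $|\Lambda(F)|\lesssim n\min\{\varepsilon,\sqrt{\varepsilon\Gamma(F)}\}$.*

The next lemma turns small $\Gamma$ into pointwise control. Let
$$D(v)=\frac{n\max\{|\delta(v)|,|\delta(v-)|\}}{G(v)}.$$

**Lemma 2 (Stability).** *If $v>r$ and $t(v)\ge1$, then*
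$$\min\{D(v),1\}^4\lesssim\Gamma(F)\,e^{(1+\theta)t(v)}.$$
*With an extra factor $1/\varepsilon$ on the right, this holds for all $v\in(r,c_3]$.*

### 3.3 The Deterministic Mechanism

**The seed.** We compute a number $U_i\in[0,1]$ from $\mathbf v_{-i}$. Divide $(r,W_i)$ into *bands*
$$\{v:\ e^{-(k+1)/n}G(W_i)\le G(v)<e^{-k/n}G(W_i)\},\qquad k=0,1,\dots$$
Each band spans one unit of depth. We call the band with $k=0$ the *top band*.

For $j\neq i$ with $r<v_j<W_i$, let $\xi_j\in[0,1)$ be the relative position of $G(v_j)$ in the $G$-range of its band. For all other $j\ne i$, let $\xi_j=0$. Write $\xi_{j,\ell}$ for the $\ell$-th base-$q$ digit of $\xi_j$, and set
$$Z_{\ell,k}=\sum_{j\ne i}j^k\xi_{j,\ell}\bmod q\qquad(\ell\ge1,\ 0\le k<K).$$
The seed $U_i$ has base-$q$ digits $Z_{1,0},\dots,Z_{1,K-1},Z_{2,0},\dots$

**The auction.** Let $m_0$ be the auction with reserves
$$\rho_i=\Psi^{-1}\Big(\frac{i-1+U_i}{n}\Big),$$
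where the inverse takes values in $[c_1,c_3]$. Thus $\rho_i$ lies in the block $I_i=\Psi^{-1}([\frac{i-1}n,\frac in])$.

**The offer.** Let $E$ be the event, determined by $\mathbf v_{-n}$, on which all of the following hold:

* $v_{n-1}>v_j$ for every $j\le n-2$, so that $W_n=v_{n-1}$;
* $W_n>r$ and $2<t(W_n)<4$;
* every residue class modulo $q$ contains a label $j\le n-2$ whose bid lies in the top band below $W_n$.

Put $g(w)=(1-|t(w)-3|)_+$ and $P(F)=\mathbb E_F[g(W_n)\mathbf 1_E]$. Let $\nu$ be the distribution $\Psi$ conditioned on $I_n$, and define
$$\nu_w=\nu+\frac{n\,g(w)}{P(F^*)}\,\mu .$$

Outside $E$, the mechanism $m^*$ runs $m_0$. On $E$, it offers the item only to buyer $n$, at the price $\nu_{W_n}^{-1}(U_n)$. Here $\nu_w^{-1}$ denotes the quantile function.

**Lemma 3 (Replacing the coins).** *For every $F$,*
$$R(m_0,F)\le R({\rm SPA}(\Psi),F)+O(n^{-0.4})\,\Gamma(F).$$

**Lemma 4 (Restoring the trimmed prices).** *Each $\nu_w$ is a probability measure, and $m^*$ is a deterministic mechanism. For every $F$,*
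$$R(m^*,F)\le R(m_0,F)+\Lambda(F)+O(1/n)\,\Gamma(F).$$

The four lemmas are proved in the Appendix.

### 3.4 Proof of Theorem 1

**Step 1 (Nature's optimality).** Lemmas 1, 3 and 4 give, for every $F$,
$$R(m^*,F)\le\mathcal R_n^*-\big(1-O(n^{-0.4})\big)\Gamma(F).$$
The hidden constant does not depend on $F$, and $\Gamma\ge0$. So for large $n$ we have $R(m^*,F)\le\mathcal R_n^*$ for all $F$.

**Step 2 (Seller's optimality).** By (A2), every mechanism has regret at least $\mathcal R_n^*$ against $F^*$. ∎

### 3.5 Proof of Theorem 2

The auction $m_0$ is standard. By Lemmas 1 and 3, its regret is at most $\mathcal R_n^*+O(n^{1-A})$, and $A$ is arbitrary. This proves the rate in part 1. It remains to prove the strict inequalities. For $n=1$ they follow from Proposition 2 below, since $1/2>1/e$. Let $n\ge2$.

**Step 1 (A lower bound on regret).** Fix a deterministic $m$ and a marginal $F$. Let $\sigma_i$ be the probability that $i$ wins, given $\mathbf v_{-i}$. Write $v_j=F^{-1}(Q_j)$ with independent uniform $Q_j$. Then $\mathbb E\min(\sigma_i,r)$ is the probability that $i$ wins and $Q_i>1-r$. These events are disjoint, so
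$$\sum_i\mathbb E\min(\sigma_i,r)\le1-(1-r)^n.$$
Revenue is at most $\sum_i\mathbb E[T_i\sigma_i]$. Hence (A2) gives
$$R(m,F)-\mathcal R_n^*\ge\int_0^1(G^n-F^n)\,dv+\sum_i\mathbb E\big[\min(\sigma_i,r)-T_i\sigma_i\big].\tag{2}$$
The bracket is nonnegative whenever the winning set has no more mass under $F$ than under $F^*$, because no price earns more than $r$ under $F^*$.

Let $a>0$ be small, depending only on $n$. Put $s_0=r(1-a)$. For $k=1,2,3$, put $s_k=r/(1-ka)$, so that $G(s_k)=ka$.

**Step 2 (A low bid never wins).** Suppose that no buyer wins with the bid $s_1$ against any profile in $[s_1,1]^{n-1}$. Obtain $F$ from $F^*$ by moving all mass below $s_1$ up to $s_1$. Winning sets lie in $(s_1,1]$, where the two measures agree. By (2),
$$R(m,F)-\mathcal R_n^*\ge\int_r^{s_1}G^n\,dv\ge\frac{ra^{n+1}}{n+1}.$$

**Step 3 (A low bid sometimes wins).** Otherwise, some buyer $i$ wins with $s_1$ against such a profile. If $m$ is standard, the profile is $(s_1,\dots,s_1)$. If $n=2$, it is a single bid. In both cases it has the form $(z,\dots,z)$ with $z\ge s_1$.

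Obtain $F$ from $F^*$ by moving the mass $2a$ of $[r,s_2)$ to $s_0$, and then creating an atom at $z$:

* (i) If $z\le s_2$, move the mass $a$ of $[s_2,s_3)$ to $z$.
* (ii) If $z>s_2$, so that $n=2$, move the lowest $a^{3/2}$ units of mass in $[z,1]$ to $z$.

Mass only moves down, so every bracket in (2) is nonnegative. When all opponents of $i$ bid $z$, we have $T_i\le s_1$ and $\sigma_i\ge1-2a\ge r$. Either $T_i\le s_0$ or $\sigma_i=1-2a$, and in both cases $T_i\sigma_i\le r(1-a)$. The bracket is then at least $ra$.

In case (i), the sum in (2) is therefore at least $ra^n$. The function $F$ differs from $G$ only on an interval of length $O(a)$, on which $F\le3a$. So the integral is at least $-O(a^{n+1})$.

In case (ii), the sum is at least $ra^{5/2}$. The first move lowers the integral by $O(a^3)$. The second raises $F$ by at most $a^{3/2}$ on an interval of length at most $a^{3/2}/r$, so it also costs $O(a^3)$.

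These constants depend only on $n$. For small $a$, the right side of (2) thus has a positive lower bound that does not depend on $m$. ∎

## 4 Deterministic Minimax Regret under Dependent Valuations

Suppose that $\mathbf F$ is exchangeable and that $\rho_1\le\dots\le\rho_n$ are constants. Under uniform tie-breaking, the label of the selected buyer is uniform and independent of the order statistics. Hence the auction with reserves $(\rho_i)$ earns at least as much as ${\rm SPA}(\hat\Phi)$, where $\hat\Phi$ is uniform on $\rho_1,\dots,\rho_n$. At a given profile, the latter earns
$$v^{(1)}\hat\Phi(v^{(1)})-\int_{v^{(2)}}^{v^{(1)}}\hat\Phi(u)\,du.\tag{3}$$
This formula holds for any reserve CDF.

### 4.1 Mixtures and Affiliated Distributions

Regret is linear in the joint distribution. Every mechanism therefore has the same worst case over $\mathcal F_{\rm mix}$ as over $\mathcal F_{\rm iid}$, and Theorems 1 and 2 hold for $\mathcal F_{\rm mix}$. The next bound also covers affiliation.

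**Proposition 1.** *For $n\ge2$, the auction with fixed reserves $\rho_i=\Phi^{-1}((i-1)/n)$, where $\rho_1=r$, has regret at most*
$$\mathcal R_n^*+\frac1n\Big(1-\frac1n\Big)^{n-1}$$
*on $\mathcal F_{\rm iid}$, $\mathcal F_{\rm mix}$ and $\mathcal F_{\rm aff}$.*

*Proof.* Here $\Phi\le\hat\Phi\le\Phi+1/n$. By (3), replacing $\Phi$ by $\hat\Phi$ loses at most $(v^{(1)}-v^{(2)})/n$. Apply (A2) and (A4). ∎

### 4.2 Exchangeable Distributions and All Distributions

**Proposition 2.** *For every $n\ge1$, $\mathcal D_n(\mathcal F_{\rm exc})=(n/(n+1))^n$ and $\mathcal D_n(\mathcal F_{\rm all})=1/2$. Auctions with fixed reserves attain both values.*

*Proof.* Let a deterministic mechanism have worst-case regret $\lambda$ on $\mathcal F_{\rm exc}$. Sort the thresholds $T_i(\mathbf 0)$ as $y_1\le\dots\le y_n$, and put $y_{n+1}=1$. Nature can give the value $v$ to a uniformly chosen buyer and $0$ to the others. Letting $v$ approach $y_{k+1}$ from below gives
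$$y_{k+1}-\frac1n\sum_{j\le k}y_j\le\lambda\qquad(0\le k\le n).$$
The inequality is trivial if $y_{k+1}=0$. By induction, $y_{k+1}\le\lambda(1+1/n)^k$. Taking $k=n$ gives $\lambda\ge(n/(n+1))^n$.

Conversely, let $\lambda=(n/(n+1))^n$ and $\rho_k=\lambda(1+1/n)^{k-1}$, so that $\rho_{n+1}=1$. If exactly $k$ of $\rho_1,\dots,\rho_n$ are at most $v^{(1)}$, then the regret of ${\rm SPA}(\hat\Phi)$ is at most $\rho_{k+1}-\frac1n\sum_{j\le k}\rho_j=\lambda$.

On $\mathcal F_{\rm all}$, the profiles $(v,0,\dots,0)$ force regret at least $\max\{T_1(\mathbf 0),1-T_1(\mathbf 0)\}\ge1/2$. The common reserve $1/2$ attains this bound. ∎

## 5 The Value of Randomization: General Insights

Table 2 compares Proposition 1 with the values computed by ABB. With 25 buyers, assigning fixed reserves by label already recovers more than four fifths of the advantage of a random reserve over the best common one.

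| $n$ | Random reserve | Fixed personalized reserves | Best fixed common reserve |
|---|---|---|---|
| 5 | 0.298 | at most 0.380 | 0.402 |
| 10 | 0.290 | at most 0.329 | 0.386 |
| 25 | 0.285 | at most 0.300 | 0.375 |
| $\infty$ | 0.281 | 0.281 | 0.368 |

*Table 2: Worst-case regret for i.i.d. values.*

The results identify three substitutes for coins. Labels reduce the excess regret to $O(1/n)$. Losing bids reduce it below every power of $1/n$, but never to zero in a standard auction. Sales to a lower bidder remove the rest when $n$ is large. All three rely on symmetry among the buyers' values: against arbitrary distributions, randomization is worth $1/2-1/e$ at every market size.

## 6 Conclusion

With sufficiently many i.i.d. buyers, the seller has an exactly optimal pure strategy in her game against Nature, and no such strategy is a standard auction. We have not determined the smallest market in which one exists; Theorem 2 shows only that it has at least three buyers. We also leave open whether exact optimality extends to affiliated values, and whether it can be achieved without using labels.

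## Appendix: Proofs from Section 3

### A.1 Proof of Lemma 1

**Shape of $\Psi$.** By (A1), $(\Psi G^{n-1})'=(1-\omega)G^{n-1}/v$. Equivalently,
$$v\Psi'=1-\omega-(n-1)\Psi\,\frac{1-G}{G},\qquad\text{where }\frac{1-G}G=\frac r{v-r}.\tag{4}$$
Thus $\Psi\ge0$, and $\Psi=0$ up to $c_1$. On $(c_3,1)$ we have $(\Psi G^{n-1})'=(G^{n-1})'$ and $\Psi(1)=1$, so $\Psi=1$ there. On $(c_1,c_2)$ the mass $\mu([0,v])$ is a positive constant, so $\Psi$ increases strictly. On $(0.9,c_3)$ we have $\Psi\le1+O(\varepsilon)$, $|\omega|\le\kappa$ and $(n-1)r/(v-r)\le0.6$. Hence (4) gives $1/3\le\Psi'\le2$ there.

Let $t_1=t(c_1)=\log(1/\varepsilon)$. For $v\ge c_1$ we have $\mu([0,v])\le\mu([0,c_1])$. Writing $t=t(v)$,
$$\Psi G^{n-1}\ge\int_{c_1}^vG^{n-1}\frac{du}u=\int_t^{t_1}\frac{e^{-s}\,ds}{n(1-e^{-s/n})}\ge\int_t^{t_1}\frac{e^{-s}}s\,ds .$$
Dividing by $G^n=e^{-t}$ gives
$$\frac\Psi G\ge\frac{\min\{1,t_1-t\}}{e(1+t)}.\tag{5}$$
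By (1), both $B_0(F,G)$ and $B_1(F,G)$ lie between $G^{n-2}\delta^2$ and $n^2\delta^2$. Together with (5), this yields
$$\int_{\{t\le6\}}\delta^2\,dv\lesssim\Gamma.\tag{6}$$

**Regret.** By (A2), $R({\rm SPA}(\Psi),F^*)=\mathcal R_n^*$. Subtract (A3) at $F^*$ from (A3) at $F$, and use (4):
$$R({\rm SPA}(\Psi),F)-\mathcal R_n^*=-\int_0^1\omega(F^n-G^n)\,dv-\int_{c_1}^1\frac\Psi GB_1(F,G)\,dv.$$
Adding $\Lambda=n\int\omega G^{n-1}\delta\,dv$ turns the first integrand into $\omega B_0(F,G)$. The function $\omega$ is negative only on $(c_2,c_3)$. By (6), that interval contributes $O(\kappa n^2)\Gamma=O(\varepsilon n^4)\Gamma$. This proves the regret bound.

**Size of $\Lambda$.** Clearly $|\Lambda|\le8n\varepsilon$. By Cauchy–Schwarz and (6),
$$|\Lambda|\le n\Big(\int|\omega|G^n\Big)^{1/2}\Big(\int|\omega|G^{n-2}\delta^2\Big)^{1/2}\lesssim n\sqrt{\varepsilon\Gamma}.\qquad∎$$

### A.2 Proof of Lemma 2

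Let $d=\min\{D(v),1\}$ and $t=t(v)\ge1$. Either $F(v)\ge(1+d/n)G(v)$ or $F(v-)\le(1-d/n)G(v)$.

In the first case, monotonicity of $F$ gives $F\ge(1+\frac d{2n})G$ at all depths in $[t-d/4,t]$. These depths occur because $t(1)<0.6$. In the second case, $F\le(1-\frac d{2n})G$ at all depths in $(t,t+d/4]$.

Both $B_0(z,x)$ and $B_1(z,x)$ increase as $z$ moves away from $x$. So (1) shows that both are $\gtrsim d^2e^{-t}$ on the relevant depth interval $I$. Also,
$$\Big|\frac{dv}{dt}\Big|=\frac{nrG}{(n(1-G))^2}\ge\frac{0.4\,e^{-t/n}}{t^2}.$$
Using (5), we obtain
$$\Gamma\gtrsim\frac{d^2e^{-(1+1/n)t}}{(1+t)^3}\int_I\min\{1,|s-t_1|\}\,ds\gtrsim d^4e^{-(1+\theta)t}.$$

Now suppose that $t<1$ and $v\le c_3$. Since $|t'(v)|\ge nr$, we have $t-t(1)\ge0.4\varepsilon$. The same argument on a depth interval of length $\varepsilon d/4$ gives $\Gamma\gtrsim\varepsilon d^3\ge\varepsilon d^4$. ∎

### A.3 Properties of the Seed

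Fix $F$ and a number $\gamma>\Gamma(F)$. We prove Lemmas 3 and 4 with $\gamma$ in place of $\Gamma$, and then let $\gamma\downarrow\Gamma$. This also covers the case $\Gamma=0$.

Let $\gamma_0$ be a sufficiently small constant, independent of $n$ and $F$. When $\gamma<\gamma_0$, let $L$ be the least integer with $q^{-L}\le\gamma^\theta$. Then
$$q^L\lesssim\gamma^{-\theta},\qquad q^{-KL}\le\gamma^2.$$
Call the first $L$ digits of $\xi_j$ the *word* of buyer $j$. We write ${\rm TV}$ for the total variation of a function.

**Cells.** The words divide each band into $q^L$ cells of equal $G$-length. If the $G$-range of the band has upper end $x$, this length is at least $xq^{-L}/(2n)$. Suppose that $D\le d$ on the closure of the band. Then the $F$-mass of each cell differs from its $G$-length by at most $2dx/n$, so
$$\frac{F\text{-mass of a cell}}{G\text{-length of that cell}}\in[1-\beta,1+\beta],\qquad\beta=4dq^L.\tag{7}$$

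**Fresh buyers.** Suppose that, under some conditioning, the words are independent and that the word of buyer $j$ takes each value with probability at least $\lambda_jq^{-L}$. On an enlarged probability space, declare the buyers *fresh* independently, with probabilities $\lambda_j$. This can be done so that, given the declarations, the words are independent and the words of fresh buyers are uniform.

Say that the seed *succeeds* if there are $K$ fresh buyers whose labels are distinct modulo $q$. In that case, fix all the other words. For each $\ell\le L$, the $\ell$-th digits of these $K$ buyers are mapped to $(Z_{\ell,k})_{k<K}$ by an affine map with an invertible Vandermonde matrix. The first $KL$ digits of $U_i$ are therefore uniform. Summing oscillations over the $q^{KL}$ corresponding intervals gives, for every function $\varphi$ of bounded variation,
$$\Big|\mathbb E\varphi(U_i)-\int_0^1\varphi\Big|\le\gamma^2\,{\rm TV}(\varphi)+\Pr(\text{failure})\cdot{\rm osc}(\varphi).\tag{8}$$

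Finally, let $\pi(p)=p(1-F(p-))$ be the revenue from a posted price $p$. It takes values in $[0,1]$, and ${\rm TV}(\pi)\le2$.

### A.4 Proof of Lemma 3

**Step 1 (Reduction to one buyer).** Write $v_j=F^{-1}(Q_j)$ with independent uniform $Q_j$. By Section 2, breaking ties toward the largest $Q_j$ can only lower the revenue of $m_0$. We use this rule in the analysis.

Fix $i$. Condition on $s=\max_{j\ne i}Q_j$ and on the buyer who attains it, and let $w=F^{-1}(s)=W_i$. The density of $s$ is $(n-1)s^{n-2}$, and the remaining $n-2$ quantiles are independent and uniform on $[0,s]$. With reserve $p$, the expected payment of buyer $i$ is
$$f_s(p)=\begin{cases}w(1-s)&p\le w,\\ \pi(p)&p>w.\end{cases}$$
This is $\max(p,w)$ times a nonincreasing function with values in $[0,1-s]$. Hence ${\rm TV}(f_s)\le2(1-s)$.

If each $U_i$ were uniform and independent of the bids, the sum of these payments would have the same expectation as the revenue of ${\rm SPA}(\Psi)$. Let $\Delta$ be the loss from using the actual seeds. The blocks $I_i$ have disjoint interiors, so
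$$\Delta\le\mathbb E[2(1-s)]=2/n.$$
This proves the lemma when $\gamma\ge\gamma_0$. Assume from now on that $\gamma<\gamma_0$. We may also restrict to $w<c_3$, since otherwise $f_s$ is constant on $[c_1,c_3]$.

**Step 2 (The supply of fresh buyers).** Put
$$\tau=(1-10\theta)\log(1/\gamma),\qquad a=e^{-\tau/n}.$$
Let $\tau_0=1$ if $a\ge1/2$, and $\tau_0=t(c_3)$ otherwise. In the latter case $\gamma<2^{-n}$, so $1/\varepsilon\le\gamma^{-\theta}$.

Since $\gamma e^{(1+\theta)\tau}\le\gamma^{9\theta}$, Lemma 2 gives, in both cases, a bound $D\le d\lesssim\gamma^{2\theta}$ at all depths in $[\tau_0,\tau]$. Thus $\beta=4dq^L\lesssim\gamma^\theta$. As $1/a\le\gamma^{-\theta/2}$, a small enough $\gamma_0$ ensures
$$\tau\ge3,\qquad d\le\beta\le a/\tau.$$

Call a band below $w$ *usable* if its depths lie in $[\tau_0,\tau]$. Let $\alpha$ be $1-\beta$ times the total $G$-length of the usable bands. By (7), each of the $n-2$ remaining buyers can be declared fresh with probability $\alpha/s$. We claim that
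$$s-\alpha\le a(1+7/n).\tag{9}$$

If no band is usable, then $w\le r$ or $t(w)>\tau-1$. Hence $s\le F(w)\le ae^{1/n}(1+1/n)$, and (9) holds.

Otherwise, the usable bands cover a $G$-range $[x_-,x_+)$ with $a\le x_-\le ae^{1/n}$, and
$$s-\alpha\le(s-x_+)+ae^{1/n}+\beta(1-a).$$
The last term is at most $\beta\tau/n\le a/n$. If the top band is usable, then $x_+=G(w)$ and $s-x_+\le d/n\le a/n$. If it is not, then $a\ge1/2$ and $x_+\ge e^{-2/n}$, so $s-x_+\le2/n\le4a/n$. This proves (9).

**Step 3 (The probability of failure).** If the seed fails, some $K-1$ residue classes contain all the fresh buyers. Among the remaining buyers, at least
$$n-2-(K-1)(n/q+1)\ge(1-\theta)n$$
lie outside those classes. The conditional probability of failure is therefore at most
$$\chi(s)=\binom q{K-1}\Big(1-\frac\alpha s\Big)^{(1-\theta)n}.$$
By (9),
$$\mathbb E\big[\chi(s)(1+n(1-s));\,w<c_3\big]\lesssim a^{(1-\theta)n}\int_0^1ns^{\theta n-2}(1+n(1-s))\,ds\lesssim\gamma^{1-11\theta}.\tag{10}$$

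**Step 4 (The cost of failure).** Apply (8) on each block and sum over $i$:
$$\Delta\le\frac{2\gamma^2}n+\mathbb E\Big[\chi(s)\min\big\{2(1-s),\ n\operatorname{osc}_{[c_1,c_3]}f_s\big\};\,w<c_3\Big].$$

If $\gamma\ge\varepsilon^6$, use the first entry of the minimum. By (10),
$$\Delta\lesssim\frac{\gamma^{1-11\theta}}n\le n^{66A\theta-1}\gamma\le n^{-0.4}\gamma.$$

If $\gamma<\varepsilon^6$, Lemma 2 gives $D\lesssim(\gamma\varepsilon^{-3})^{1/4}\le\gamma^{1/8}$ throughout $[c_1,c_3]$. For $p$ in this interval,
$$f_s(p)-r=\begin{cases}-w\,(s-G(w))&p\le w,\\ -p\,\delta(p-)&p>w,\end{cases}$$
and $F(w-)\le s\le F(w)$. Hence $n\operatorname{osc}_{[c_1,c_3]}f_s\lesssim\gamma^{1/8}$. By (10),
$$\Delta\lesssim\gamma^2/n+\gamma^{9/8-11\theta}\lesssim\gamma/n.\qquad∎$$

### A.5 Proof of Lemma 4

**Step 1 (The mechanism is well defined).** Let $n_c$ be the number of labels $j\le n-2$ in residue class $c$, and put
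$$H(y,z)=\prod_{c=0}^{q-1}(y^{n_c}-z^{n_c}).$$
Let $w^\flat$ be the value at depth $t(w)+1$. Then
$$P(F)=\int g(w)\,H\big(F(w-),F(w^\flat-)\big)\,dF(w).\tag{11}$$
Under $F^*$, the factor $H$ equals $G(w)^{n-2}\prod_c(1-e^{-n_c/n})$, which is $\gtrsim1$ on the support of $g$. Since $|dG/dt|=G/n$, we get $P(F^*)\gtrsim1/n$.

The measure $\nu_w$ has total mass one. The negative part of $\nu_w-\nu$ has density $O(n^2\kappa)=O(\varepsilon n^4)$ and lives on $(c_2,c_3)$. By Lemma 1, this interval lies in $I_n$, and $\nu$ has density at least $n/3$ on it. So $\nu_w$ is a probability measure.

On $E$ we have $W_n<0.3$, whereas $\rho_{n-1},\rho_n>0.9$ by Lemma 1. So on $E$ no buyer $j<n$ wins in $m_0$, whatever buyer $n$ bids. Buyer $n$ simply faces the posted price $\nu^{-1}(U_n)$. Passing to $m^*$ thus leaves the outcomes of buyers $j<n$ unchanged at every profile. It changes the price of buyer $n$ as a function of $\mathbf v_{-n}$ only. Hence $m^*$ is feasible, DSIC and individually rational, and
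$$R(m^*,F)-R(m_0,F)=\mathbb E\Big[\mathbf 1_E\Big(\pi(\nu^{-1}(U_n))-\pi(\nu_{W_n}^{-1}(U_n))\Big)\Big].\tag{12}$$

**Step 2 (The seed on $E$).** For almost every $v\ge r$ we have $\pi(v)=r-v\delta(v)$, and $\mu$ has mass zero. So if $U_n$ were uniform and independent of the bids, (12) would equal $\Lambda P(F)/P(F^*)$. We show that the actual value differs from this by $O(\gamma/n)$.

By symmetry, $\Pr(E)\le1/(n-1)$. This settles the case $\gamma\ge\gamma_0$.

For $\gamma<\gamma_0$, condition on $E$, on $W_n$, and on the set of buyers in the top band. The bids remain independent. This band has depths in $[2,5]$, so Lemma 2 gives (7) with $\beta\lesssim\gamma^{1/4-\theta}\le\gamma^{1/5}$. Each buyer in the band can then be declared fresh with probability $1-2\beta$.

Choose one such buyer from each residue class. Failure requires at least $q-K+1\ge10$ of these $q$ buyers not to be fresh, so it has probability $O(\gamma^2)$. Quantile functions are monotone and ${\rm TV}(\pi)\le2$. By (8), the conditional error is therefore $O(\gamma^2)$. Consequently,
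$$R(m^*,F)-R(m_0,F)=\frac{P(F)}{P(F^*)}\Lambda+O(\gamma/n).\tag{13}$$

**Step 3 (The probability of an offer).** Put $h=\sqrt\gamma$. We claim that
$$|P(F)-P(F^*)|\lesssim nh.\tag{14}$$
This is trivial if $\gamma\ge\gamma_0$, so assume that $h$ is small.

Let $J=\{v:1\le t(v)\le6\}$. On $J$, the depth is bi-Lipschitz with bounded constants, and $G$ is $1$-Lipschitz. By (6), $\|\delta\|_{L^2(J)}\lesssim h$. The partial derivatives of $H$ are bounded by $n$, so (11) gives
$$|P(F)-P(F^*)|\le n\int g(w)\big(|\delta(w-)|+|\delta(w^\flat-)|\big)\,dF(w)+\Big|\int g(w)H\big(G(w),G(w^\flat)\big)\,d(F-G)(w)\Big|.$$
The last integrand is $O(1)$-Lipschitz and is supported in the interior of $J$. Integration by parts bounds that term by $O(h)$.

For the first term, let $S$ be either the identity or the map $w\mapsto w^\flat$. Since $F$ is monotone and $G$ is $1$-Lipschitz,
$$|\delta(u-)|\le h+\frac1h\int_{u-h}^{u+h}|\delta(z)|\,dz\qquad\text{for }u\in S(\operatorname{supp}g).$$
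By Fubini's theorem,
$$\int g(w)\,|\delta(S(w)-)|\,dF(w)\le h+\frac1h\int_J|\delta(z)|\,M(z)\,dz,$$
where $M(z)$ is the $F$-mass of $\{w\in\operatorname{supp}g:|S(w)-z|\le h\}$.

When this set is nonempty, it lies in the interval with endpoints $S^{-1}(z)\pm Ch$, for a constant $C$. That interval is contained in $J$, so
$$M(z)\le2Ch+|\delta(S^{-1}(z)+Ch)|+|\delta((S^{-1}(z)-Ch)-)|.$$
A change of variables gives $\|M\|_{L^2(J)}\lesssim h$. By Cauchy–Schwarz, $h^{-1}\int_J|\delta|M\lesssim h$. This proves (14).

**Step 4 (Conclusion).** Combining (14), the bound $P(F^*)\gtrsim1/n$ and Lemma 1,
$$\Big|\frac{P(F)}{P(F^*)}-1\Big|\,|\Lambda|\lesssim n^2\sqrt\gamma\cdot n\sqrt{\varepsilon\gamma}=n^{3-A/2}\gamma\le\frac\gamma n.$$
Substituting this into (13) proves the lemma. ∎
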